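# Convex representation of subsmooth functions and the geometry of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis, Georgiev and Penot identified the primitives of maximal cyclically submonotone operators with nonempty values as the subsmooth functions. In finite dimensions these are the lower-$C^1$ functions, by a theorem of Spingarn. We extend Spingarn's theorem to every separable Banach space: a locally Lipschitz function is subsmooth if, and only if, it is locally the composition of a continuous convex function on an auxiliary Banach space with a strictly Gâteaux differentiable map. This fails in every nonseparable space with a fundamental biorthogonal system, Hilbert spaces included. The analogous representation of approximately convex functions through $C^1$ maps fails in every non-Asplund space, and holds in a separable space exactly when the dual is separable. The representation of locally semiconvex functions through maps with uniformly continuous derivative holds exactly in superreflexive spaces.

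**Key words** Subsmooth function, lower-$C^1$ function, convex composite function, submonotone operator, Asplund space.

**AMS Subject Classification** *Primary* 49J52; 46B20; *Secondary* 47H05; 26B25.

## 1 Introduction

This paper is about the structure of the functions obtained by integrating submonotone operators. Rockafellar [18] showed that the primitives of maximal cyclically monotone operators are the proper lower semicontinuous convex functions. Janin [12] introduced cyclic submonotonicity in finite dimensions. Daniilidis, Georgiev and Penot [4] then proved, in any Banach space, that an operator with nonempty values on an open set is maximal cyclically submonotone exactly when it is the Clarke subdifferential of a *subsmooth* function.

Subsmoothness is itself defined by an inequality on the subdifferential, so this does not yet say what the primitives look like. In $\mathbb R^n$, Spingarn's theorem [19] does: locally, they are maxima of compactly indexed families of $C^1$ functions. For Banach spaces, Section 6 of [4] goes in one direction. It shows that certain marginal functions, and the compositions $g\circ F$ of a convex function with a smooth map, are subsmooth. We ask whether there are any others.

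In infinite dimensions the question has three forms. Submonotonicity can be directional (subsmooth functions [4], [8]), independent of the direction (approximately convex functions [15], [3]), or locally uniform (locally semiconvex functions [6]). Representations by smooth functions were studied by Ngai and Penot [16] and by Duda and Zajíček [6]. In particular, [6] represents semiconvex functions on superreflexive spaces as suprema of differentiable functions, and the positive half of our third result below is in substance theirs. We know of no earlier representation of the directional class in infinite dimensions, and of no earlier result showing that the geometry of the space can prevent a composite representation.

We prove the following for locally Lipschitz functions on a Banach space $X$. All representations are local, and $g$ is defined on an auxiliary Banach space.

- If $X$ is separable, every subsmooth function is of the form $g\circ F$ with $F$ strictly Gâteaux differentiable. Hence the operators integrated in [4] are locally pull-backs of maximal cyclically monotone operators. Among spaces with a fundamental biorthogonal system, this representation of subsmooth functions *characterizes* separability.

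- If every approximately convex function is of the form $g\circ F$ with $F$ of class $C^1$, then $X$ is an Asplund space. The converse holds when $X$ is separable or superreflexive.

- Every locally semiconvex function is of the form $g\circ F$ with $F'$ uniformly continuous if, and only if, $X$ is superreflexive.

The main work lies in the negative statements. A shortage of smooth functions is not in itself an obstruction, since continuous convex functions have affine supports in every space. One must construct nearly convex functions whose smooth supports would contradict the geometry of $X$. We do this by averaging functions that are far from convex only in disjoint shells. The positive statements combine a majorization of the defect of convexity with known smoothing devices ([13], [7]).

**Notation** Throughout, $U$ is a nonempty open subset of a real Banach space $X$, $S_X$ is the unit sphere and $B_r(x)$ is an open ball. Real-valued functions $f$ are locally Lipschitz, and $\partial f$ is the Clarke subdifferential. The letter $C$ denotes constants that depend at most on $X$ and on the auxiliary objects fixed for it.

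We fix a nondecreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Since $c_0$ has an equivalent Fréchet smooth norm, we can also fix a Lipschitz $C^1$ function $b:c_0\to[0,1]$ with $b(0)=0$ and $b(\xi)=1$ for $\|\xi\|_\infty\ge1$. Suppose that the functions $u_m$ are $C^1$ and $L$-Lipschitz, and that near each point all but finitely many vanish. Then $b((u_m)_m)$ is $C^1$ and $CL$-Lipschitz.

## 2 Preliminaries

**Submonotone operators** For $T:U\rightrightarrows X^*$, consider the inequality
$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-\varepsilon\|x_1-x_2\|\qquad\text{for all }x_i^*\in T(x_i).\tag{1}$$
The operator $T$ is called

- *ds-submonotone* if for all $x_0\in U$, $e\in S_X$ and $\varepsilon>0$ there is $\delta>0$ such that (1) holds for distinct $x_1,x_2\in B_\delta(x_0)$ with $\big\|\frac{x_1-x_2}{\|x_1-x_2\|}-e\big\|<\delta$;
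- *s-submonotone* if the same is true without the restriction on the direction;
- *u-submonotone* if each point has a neighborhood $V$ such that for every $\varepsilon>0$ there is $\delta>0$ for which (1) holds whenever $x_1,x_2\in V$ and $\|x_1-x_2\|<\delta$.

We call $f$ *subsmooth*, *approximately convex* or *locally semiconvex* when $\partial f$ has the first, second or third property. For the equivalent definitions in terms of function values, see [3] and [6]. By a *cusco* we mean a locally bounded, $w^*$-upper semicontinuous operator with nonempty convex $w^*$-compact values.

**Composite functions** Let $V\subseteq X$ be open, let $Y$ be a Banach space and let $F:V\to Y$ be locally Lipschitz and Gâteaux differentiable. We say that $F$ is of class $C^1_G$ if $x\mapsto F'(x)e$ is continuous for each $e\in X$. This amounts to strict Gâteaux differentiability at every point. We say that $F$ is of class $C^1_u$ if $F'$ is uniformly continuous.

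A function $f$ is *$C^1_G$-composite* if each point of its domain has a neighborhood on which $f=g\circ F$, with $F$ of class $C^1_G$ and $g:Y\to\mathbb R$ convex and continuous. The $C^1$-composite and $C^1_u$-composite functions are defined likewise. The $C^1$-composite functions are those of the class $\mathcal A(U)$ in [4].

The *pull-back* of $M:Y\rightrightarrows Y^*$ by $F$ is the operator
$$F^*M(x)=\{\lambda\circ F'(x):\lambda\in M(F(x))\}.$$
If $f=g\circ F$, then $\partial f=F^*\partial g$ by [2, Theorem 2.3.10]. The next proposition is essentially [4, Proposition 20] and the remark after it.

**Proposition 1** *Let $M$ be monotone and locally bounded on $Y$, and let $F$ be of class $C^1_G$ (resp. $C^1$, $C^1_u$). Then $F^*M$ is ds-submonotone (resp. s-submonotone, u-submonotone). In particular, the corresponding composite functions are subsmooth (resp. approximately convex, locally semiconvex).*

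**Proof** Work in a ball on which $F$ is $L$-Lipschitz and $M\circ F$ is bounded by $\Lambda$. Let $x_1-x_2=te$ with $t>0$ and $e\in S_X$, and let $\sigma$ be the diameter of $\{F'(y)e:y\in[x_1,x_2]\}$. Then $\|F(x_1)-F(x_2)-tF'(x_i)e\|\le t\sigma$ for $i=1,2$. By monotonicity, the left side of (1) is at least $-2\Lambda t\sigma$. Finally, the diameter of $\{F'(y)e\}$ over any set of points $y$ changes by at most $2L\delta$ when $e$ is moved by $\delta$. The three assertions follow. $\square$

Suppose that $f=g\circ F$ near $x_0$. For $x$ in a small ball around $x_0$, choose $\lambda_x\in\partial g(F(x))$ and put $u_x(y)=f(x)+\langle\lambda_x,F(y)-F(x)\rangle$. On that ball, with a fixed $\Lambda$,
$$u_x\le f,\qquad u_x(x)=f(x),\qquad u_x'(y)=\lambda_x\circ F'(y),\qquad\|\lambda_x\|\le\Lambda.\tag{2}$$
Our counterexamples use only these supports.

We call $f$ *lower-$C^1$* if near each point $f=\max_{s\in S}\varphi(\cdot,s)$, where $S$ is compact, each $\varphi(\cdot,s)$ is Gâteaux differentiable, and both $\varphi$ and $(x,s)\mapsto D_x\varphi(x,s)\in(X^*,w^*)$ are jointly continuous. In $\mathbb R^n$ this is Spingarn's definition.

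**Proposition 2** *A function is lower-$C^1$ if, and only if, it is $C^1_G$-composite.*

**Proof** Let $f$ be lower-$C^1$. If $x_n\to x_0$, the derivatives $D_x\varphi(x_n,s)$, for $n\ge1$ and $s\in S$, are bounded by compactness and the Banach–Steinhaus theorem. So the functions $\varphi(\cdot,s)$ are locally equi-Lipschitz. By compactness and the mean value theorem, $F(x)=\varphi(x,\cdot)\in C(S)$ is of class $C^1_G$. Take for $g$ the maximum function on $C(S)$.

Conversely, let $f=g\circ F$. For $\Lambda$ large, let $S$ be the set of $(\lambda,c)\in Y^*\times\mathbb R$ with $\|\lambda\|\le\Lambda$, $|c|\le\Lambda$ and $\lambda+c\le g$. This set is $w^*$-compact, and $\varphi(x,(\lambda,c))=\langle\lambda,F(x)\rangle+c$ represents $f$ near the given point. $\square$

**$\varepsilon$-convexity** Write $[s,t]\varphi=(\varphi(t)-\varphi(s))/(t-s)$. A locally Lipschitz function $\varphi$ on an interval is *$\varepsilon$-convex* if
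$$[r,s]\varphi\le[s,t]\varphi+\varepsilon\qquad\text{whenever }r<s<t.$$
This holds if $\varphi'(s)\le\varphi'(t)+\varepsilon$ for almost all $s<t$.

A function $f$ is *$\varepsilon$-convex along $e\in S_X$* in a convex open set if all the functions $t\mapsto f(x+te)$ are $\varepsilon$-convex there. It is *$\varepsilon$-convex* if this holds for every $e$. The property is preserved by suprema, by adding affine functions and by the rescaling $f\mapsto rf(\cdot/r)$. The constants add under sums, and an $L$-Lipschitz function is $2L$-convex.

**Lemma 3** *If $f$ is $\varepsilon$-convex along $e$ in a convex open set, then $\partial f$ satisfies (1), with $2\varepsilon$ in place of $\varepsilon$, at all points $x_2$ and $x_1=x_2+te$ of that set.*

**Proof** Let $t>0$ and $\sigma=(f(x_1)-f(x_2))/t$. Apply the definition on nearby parallel lines and pass to the limit. This gives $f^\circ(x_2;e)\le\sigma+\varepsilon$ and $f^\circ(x_1;-e)\le-\sigma+\varepsilon$. Adding the two bounds proves the claim. $\square$

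We shall use the following known results.

(F1) A separable space has an equivalent uniformly Gâteaux differentiable norm. A space with separable dual has an equivalent norm of class $C^1$ off the origin. A superreflexive space has an equivalent uniformly smooth norm. See [5, Chapters II and IV].

(F2) A separable space carrying a nonzero $C^1$ function with bounded support has separable dual [5, Theorem II.5.3].

(F3) If $X$ is not superreflexive, there are arbitrarily long finite sequences $(z_k)\subseteq X$ and $(z_i^*)\subseteq X^*$ such that
$$\|z_k\|\le2,\qquad\|z_i^*\|\le1,\qquad z_i^*(z_k)=1\ \ (i\le k),\qquad z_i^*(z_k)=0\ \ (i>k).\tag{3}$$
See [11].

(F4) A monotone operator on $Y$ with bounded range has a maximal monotone extension whose domain is $Y$, and every monotone operator with domain $Y$ is locally bounded. The first statement follows from the Debrunner–Flor lemma and Zorn's lemma. See [17, Section 1].

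## 3 A sufficient condition for representation

A family of functions is *equi-$C^1_G$* (resp. equi-$C^1$, equi-$C^1_u$) if its members have a common Lipschitz constant and the continuity required of their derivatives holds uniformly over the family.

Let $V$ be a bounded convex open set, and let $D:V\times X\to[0,\infty)$ satisfy $D(x,v)\le\|v\|$. We say that $D$ is *small on a subspace $Z$* if for all $x_0\in V$ and $\varepsilon>0$ there is $\delta>0$ with
$$D(x,v)\le\varepsilon\|v\|\qquad\text{for }x\in V\cap B_\delta(x_0),\ v\in Z\cap B_\delta(0).$$

**Proposition 4** *Assume one of the following.*

*(a) $X$ is separable, each $D(x,\cdot)$ is 1-Lipschitz, and $D$ is small on every finite dimensional subspace.*

*(b) $X^*$ is separable or $X$ is superreflexive, and $D$ is small on $X$.*

*(c) $X$ is superreflexive, and $D(x,v)/\|v\|\to0$ as $v\to0$, uniformly for $x,x+v\in V$.*

*Then there are functions $\psi_x:V\to[0,\infty)$, $x\in V$, with*
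$$\psi_x(x)=0,\qquad\psi_x(y)\ge D(x,y-x)\quad(y\in V),\tag{4}$$
*which form an equi-$C^1_G$ family in case (a), an equi-$C^1$ family in case (b) and an equi-$C^1_u$ family in case (c).*

**Proof** *Case (a).*

*Step 1: convex majorants.* Let $(e_k)$ be dense in $S_X$, and put $X_0=\{0\}$ and $X_n=\operatorname{span}\{e_1,\dots,e_n\}$. The norms
$$q_n(v)=2^{1-n}\|v\|+\operatorname{dist}(v,X_n)\qquad(n\ge0)$$
decrease pointwise to $0$.

Put $\delta_0(x)=\infty$. For $n\ge1$, let $\delta_n(x)$ be the supremum of the numbers $\delta\le1/n$ such that $D(x',w)\le2^{-n}\|w\|$ for all $x'\in V\cap B_\delta(x)$ and $w\in X_n\cap B_{2\delta}(0)$. These numbers are positive and nonincreasing in $n$, and $\delta_n(x')\ge\delta_n(x)-\|x-x'\|$.

A point of $X_n$ nearest to $v$ has norm at most $2\|v\|$. Since $D(x,\cdot)$ is 1-Lipschitz, it follows that $D(x,v)\le q_n(v)$ when $\|v\|<\delta_n(x)$. Define
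$$\varphi_x(v)=2\sup_{n\ge0}\big(q_n(v)-2^{-n}\delta_{n+1}(x)\big)^+.$$
This function is convex and $6$-Lipschitz, and $\varphi_x(0)=0$. If $\delta_{n+1}(x)\le\|v\|<\delta_n(x)$, then $q_n(v)\ge2^{1-n}\delta_{n+1}(x)$, so $\varphi_x(v)\ge q_n(v)\ge D(x,v)$. Thus $\varphi_x\ge D(x,\cdot)$ on $X$.

Given $x_0\in V$ and $m\ge0$, the terms with $n<m$ vanish when $x$ is near $x_0$ and $v$ is near $0$. So there is $r>0$ such that
$$|\varphi_x(v)-\varphi_x(v')|\le2q_m(v-v')\qquad\text{for }x\in V\cap B_r(x_0),\ v,v'\in B_r(0).\tag{5}$$
For $m=0$ this holds without restriction.

*Step 2: smoothing.* We use convolution in countably many directions, as in [13]. Let $\xi=\sum_k2^{-k}\xi_ke_k$, where the $\xi_k$ are independent random variables with the same even $C^\infty$ density supported in $[-1,1]$. Then $\|\xi\|\le1$ and $q_m(\xi)\le3\cdot2^{-m}$. For $j\in\mathbb Z$, put
$$\varphi_{x,j}(v)=\mathbb E\,\varphi_x(v+2^{-j}\xi).$$
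This function is convex and $6$-Lipschitz, and $\varphi_{x,j}\ge\varphi_x$ by the symmetry of $\xi$.

Differentiating the density of $\xi_k$ shows that the derivative of $\varphi_{x,j}$ in the direction $e_k$ exists and is Lipschitz, with a constant depending only on $j$ and $k$. By density of $(e_k)$, the function $\varphi_{x,j}$ is Gâteaux differentiable. Moreover, for fixed $j$ and $e$, the functions $\langle\varphi_{x,j}'(\cdot),e\rangle$ are uniformly continuous, uniformly in $x$.

Let $|\cdot|$ be an equivalent uniformly Gâteaux differentiable norm. Its derivative in each fixed direction is uniformly continuous away from the origin. Choose a smooth $\kappa\ge0$, supported in $[1/2,2]$, with $\sum_j\kappa(2^jt)=1$ for $t>0$. Put $\kappa_j(v)=\kappa(2^j|v|)$ and define
$$\psi_x(x)=0,\qquad\psi_x(x+v)=\sum_j\kappa_j(v)\varphi_{x,j}(v)\quad(v\ne0).$$
Then (4) holds. Since $\sum_j\kappa_j'=0$, for $v\neq0$ we have
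$$\psi_x'(x+v)=\sum_j\kappa_j(v)\varphi_{x,j}'(v)+\sum_j\big(\varphi_{x,j}(v)-\varphi_x(v)\big)\kappa_j'(v).$$
At most two indices contribute. They satisfy $2^{-j}\le C\|v\|$ and $\|\kappa_j'\|\le C2^j$.

If $x$ is near $x_0$ and $v$ is near $0$, then (5) gives
$$|\langle\varphi_{x,j}'(v),e\rangle|\le2q_m(e),\qquad|\varphi_{x,j}(v)-\varphi_x(v)|\le6\cdot2^{-j-m}.$$
Hence, for such $x$ and $v$,
$$\psi_x(x+v)\le Cq_m(v),\qquad|\langle\psi_x'(x+v),e\rangle|\le Cq_m(e),\tag{6}$$
with $C$ independent of $m$. Taking $m=0$ gives a common Lipschitz constant. Taking $x_0=x$ and letting $m\to\infty$ shows that $\psi_x$ is Gâteaux differentiable at $x$, with derivative $0$.

*Step 3: equicontinuity.* Fix $x_0$, $e$ and $\varepsilon$. By (6), there is $\delta>0$ with $|\langle\psi_x'(y),e\rangle|\le\varepsilon$ for all $x,y\in V\cap B_\delta(x_0)$. If instead $x\notin B_\delta(x_0)$ and $y\in V\cap B_{\delta/2}(x_0)$, then $\delta/2\le\|y-x\|\le\operatorname{diam}V$. Only a fixed finite set of indices $j$ is then involved, so these functions $\langle\psi_x'(\cdot),e\rangle$ are equicontinuous at $x_0$. The two observations together prove (a).

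*Cases (b) and (c).* After multiplying $D$ by a constant, we may use the norm supplied by (F1). We first construct functions $\beta_x:X\to[0,1]$, $x\in X$, equal to $0$ on $B_{1/4}(x)$ and to $1$ outside $B_1(x)$.

If $X$ is superreflexive, take $\beta_x(y)=\chi(2\|y-x\|-1)$. This family is equi-$C^1_u$.

If $X^*$ is separable, we use Fry's sup-partitions of unity [7]. Let $(a_j)$ be dense in $X$, and put
$$\omega_j(y)=\chi(3-8\|y-a_j\|)\Big(1-b\big((\chi(2-8\|y-a_i\|))_{i<j}\big)\Big).$$
These functions are $C^1$ and $C$-Lipschitz, and $\omega_j$ vanishes outside $B_{3/8}(a_j)$. On $B_{1/8}(a_i)$, all $\omega_j$ with $j>i$ vanish. If $j$ is the first index with $\|y-a_j\|\le1/4$, then $\omega_j(y)=1$.

Let $\beta_x(y)$ be the value of $b$ at the sequence whose $j$-th term is $\omega_j(y)$ if $\|a_j-x\|\ge3/4$, and $0$ otherwise. It takes the required values. Near any given point the family $(\beta_x)$ contains only finitely many distinct functions, so it is equi-$C^1$.

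Now choose $j_0$ with $2^{1-j_0}>\operatorname{diam}V$, and put
$$\varepsilon_j(x)=2\sup\Big\{\frac{D(x,v)}{\|v\|}:0<\|v\|<2^{1-j},\ x+v\in V\Big\},$$
$$\psi_x(y)=\sum_{j\ge j_0}\varepsilon_j(x)\,2^{-j}\beta_{2^jx}(2^jy).$$
If $2^{-j}\le\|y-x\|<2^{1-j}$, the $j$-th term is at least $D(x,y-x)$. This proves (4).

For $y\neq x$, only indices with $\|y-x\|\le2^{-j}\le4\|y-x\|$ contribute to $\psi_x'(y)$. Therefore both $\|\psi_x'(y)\|$ and $\psi_x(y)/\|y-x\|$ are bounded by
$$C\sup\{\varepsilon_j(x):2^{-j}\le4\|y-x\|\}.$$
This bound is at most $2C$. It tends to $0$ as $x,y\to x_0$, and in case (c) it does so uniformly as $\|y-x\|\to0$. Away from the diagonal only finitely many indices contribute to the derivative, and we conclude as in Step 3. $\square$

**Theorem 5** *(i) If $X$ is separable, every subsmooth function on $U$ is $C^1_G$-composite.*

*(ii) If $X^*$ is separable or $X$ is superreflexive, every approximately convex function on $U$ is $C^1$-composite. Moreover, every s-submonotone cusco on $U$ is locally the pull-back, by a $C^1$ map, of an everywhere defined maximal monotone operator.*

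*(iii) If $X$ is superreflexive, every locally semiconvex function on $U$ is $C^1_u$-composite.*

**Proof** Let $V$ be a small ball around $y_0\in U$. Multiplying $f$ by a constant, we may assume that it is $\frac12$-Lipschitz on $V$. Extend $f|_V$ to $X$ with the same Lipschitz constant, and set
$$D(x,v)=\sup_{p\in\partial f(x)}\big(f(x)+\langle p,v\rangle-f(x+v)\big)^+.$$
Each $D(x,\cdot)$ is 1-Lipschitz and vanishes at $0$.

If $x,x+v\in V$, Lebourg's mean value theorem gives $f(x+v)-f(x)=\langle q,v\rangle$ for some $q\in\partial f(x+tv)$ with $0<t<1$. Thus $D(x,v)\le\varepsilon\|v\|$ whenever (1) holds for the pair $x+tv$, $x$. So the hypotheses of (i), (ii) and (iii) give those of cases (a), (b) and (c) of Proposition 4. In the first case we also use the compactness of finite dimensional spheres.

Let $Y=X\oplus\ell_\infty(V)$, and define
$$F(y)=\big(y,(\psi_x(y)-\psi_x(y_0))_{x\in V}\big),$$
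$$g(y,\eta)=\sup_{x\in V,\ p\in\partial f(x)}\big(f(x)+\langle p,y-x\rangle-\eta_x-\psi_x(y_0)\big).$$
By the mean value theorem, $F$ belongs to the required class. By (4), each term in the supremum defining $g(F(y))$ is at most $f(y)$, with equality for $x=y$. Hence $g\circ F=f$ on $V$. Being a supremum of equi-Lipschitz affine functions that is finite at one point, $g$ is convex and Lipschitz on $Y$.

Now let $T$ be an s-submonotone cusco, which we may assume bounded by $\frac12$ on $V$. For $x+v\in V$, put
$$D(x,v)=\sup\{\langle p-q,v\rangle^+:p\in T(x),\ q\in T(x+v)\},$$
and put $D(x,v)=0$ otherwise. Case (b) applies. Define $F$ as above, and let $\pi_x\in\ell_\infty(V)^*$ be the coordinate functionals. For $p\in T(x)$ and $q\in T(y)$,
$$\langle(p,-\pi_x)-(q,-\pi_y),F(x)-F(y)\rangle=\langle p-q,x-y\rangle+\psi_x(y)+\psi_y(x)\ge0.$$
So the pairs $(F(x),(p,-\pi_x))$ form a monotone set with bounded range. Let $M$ be its extension given by (F4). The operator $F^*M$ is s-submonotone by Proposition 1, and it contains $T$ because $\psi_x'(x)=0$.

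Suppose that $p\in F^*M(x)\setminus T(x)$. Separation gives $e\in S_X$ and $\varepsilon>0$ with $\langle q-p,e\rangle<-\varepsilon$ for all $q\in T(x)$. By upper semicontinuity, the same holds for $q\in T(x+te)$ when $t>0$ is small. This contradicts (1) for $F^*M$. Hence $F^*M=T$ on $V$. $\square$

## 4 Nearly convex functions without flat supports

We now construct functions that are arbitrarily close to convex, in the sense of $\varepsilon$-convexity, but have no smooth support with small derivative on a certain ball. Each is an average of $K$ functions. Each of these is convex near the origin, far from convex in a shell, and nearly convex beyond that shell. Averaging divides the nonconvexity by $K$, but preserves the value $-1$ at points where all $K$ functions take it.

**Lemma 6** *Let $G_1,\dots,G_K$ be $L$-Lipschitz functions on $X$, each within uniform distance $c$ of a convex function. Suppose that in every ball of radius $K$, all but at most two of them are $(c/K)$-convex. Then their average $\Phi$ is $((6c+8L)/K)$-convex on $X$.*

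**Proof** In every ball of radius $K$, the function $\Phi$ is $\varepsilon$-convex with $\varepsilon=(c+4L)/K$. Also $|\Phi-\Psi|\le c$ for some convex $\Psi$. Restrict both functions to a line, and let $s<t$ be points of differentiability of $\Phi$.

If $t-s<2K$, then $\Phi'(s)\le\Phi'(t)+2\varepsilon$. Otherwise,
$$\Phi'(s)\le[s,s+K]\Psi+\varepsilon+\frac{2c}K\le[t-K,t]\Psi+\varepsilon+\frac{2c}K\le\Phi'(t)+2\varepsilon+\frac{4c}K.\qquad\square$$

Let $\Phi$ vanish near $0$. By a *flat support of $\Phi$ on $B_\rho(0)$* we mean a $C^1$ function $u$ on that ball with
$$u(0)=0,\qquad u\le\Phi,\qquad\|u'\|\le1/16.$$

**Proposition 7** *Let $X$ be a non-Asplund space. For each integer $K\ge8$ there are $\rho_K>0$ and a $C$-Lipschitz, $(C/K)$-convex function $\Phi_K$ on $X$, vanishing near $0$, such that:*

*(a) for every $\varepsilon>0$, $\Phi_K$ is $\varepsilon$-convex in some ball around each point;*

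*(b) $\Phi_K$ has no flat support on $B_{\rho_K}(0)$.*

**Proof** *Step 1: auxiliary objects.* Let $Z$ be a closed separable subspace of $X$ with nonseparable dual. It is not reflexive, so there is $z^{**}\in Z^{**}$ with $\|z^{**}\|<2$ and $\operatorname{dist}(z^{**},Z)>1$. Let $(d_i)$ be dense in $Z$.

Following James [10], choose $z_m^*\in Z^*$ and $z_m\in Z$ alternately. Take $z_m^*$ of norm at most $1$, vanishing at $d_1,\dots,d_m,z_1,\dots,z_{m-1}$, with $z^{**}(z_m^*)=1$. Then use Helly's theorem to take $z_m$ of norm at most $2$ with $z_i^*(z_m)=1$ for $i\le m$. Thus (3) holds for these infinite sequences, and $z_m^*\to0$ pointwise on $Z$. Extend the $z_m^*$ to $X$ without increasing their norms.

Choose $a_i$ in the unit ball of $X^*$ such that $\sup_i|a_i|$ equals the norm on $Z$. Put
$$w(x)=\limsup_m|z_m^*(x)|,\qquad N(x)=\sup_i|a_i(x)|,\qquad N_m(x)=\Big(\frac1m\sum_{i\le m}a_i(x)^{2m}\Big)^{1/(2m)},$$
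and $N_0=0$. These are seminorms bounded by $\|\cdot\|$, and $w=0$ on $Z$. Each $N_m$ is smooth where it is positive, $N_m\le N$, and $N_m\to N$ pointwise.

*Step 2: one shell.* Fix $t\in\{10,20,\dots,10K\}$, and put
$$\theta_m=\chi(N_m/K-t),\qquad\tilde\theta_m=\chi(N_m/K-t-1),\qquad\gamma=\chi(N/K-t-3).$$
These functions are $(2/K)$-Lipschitz, and $\theta_m$, $\tilde\theta_m$ are smooth. On the open set $\{w<1\}$, define
$$\nu=b\big((\chi(-z_m^*-1)\,\theta_m)_{m\ge1}\big).$$
Near each point of this set only finitely many entries are nonzero. So $\nu$ is $C^1$ there, with $\|\nu'\|\le C$. Put $\nu=0$ elsewhere, and let
$$H=\sup_{m\ge1}\big(z_m^*-4\tilde\theta_{m-1}\big)+4\gamma-2,\qquad P=2w-1,\qquad G=\max\{-\nu,H,P\}.$$
On $\{w>1/2\}$ we have $G=\max\{H,P\}$. It follows that $G$ is $C$-Lipschitz on $X$.

The function $G$ is within distance $4$ of the convex function
$$\Psi=\max\{0,\ \sup_mz_m^*-2,\ P\}.$$
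On the *inner region* $\{N\le tK\}$ we have $G=\Psi$. In particular, $G=0$ on $B_{1/2}(0)$.

On the *outer region* $\{N\ge(t+4)K\}$ we claim that
$$G=\max\Big\{P,\ \sup_m\big(z_m^*+2-4\tilde\theta_{m-1}\big)\Big\}.\tag{7}$$
There $\gamma=1$, so we must show that $-\nu\le\max\{H,P\}$. We may assume $w(x)<1$. Let $m$ be the first index with $N_m(x)\ge(t+1)K$. Then $\theta_m(x)=1$ and $\tilde\theta_{m-1}(x)=0$.

- If $z_m^*(x)\le-2$, then $\nu(x)=1$, so $-\nu(x)\le P(x)$.
- If $z_m^*(x)>-2$, then $H(x)>0\ge-\nu(x)$.

This proves (7). The right side of (7) is $(16/K)$-convex.

*Step 3: local convexity.* Fix $x\in X$. Consider the functions which, for every $\varepsilon>0$, are $\varepsilon$-convex in some ball around $x$. This class contains the continuous convex functions and the functions that are $C^1$ near $x$, and it is stable under sums and finite maxima. It also contains $\gamma$: since $\chi'\ge0$, near $x$ this function differs from a convex one by a function with arbitrarily small Lipschitz constant.

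Near $x$, the term $-\nu$ is either $C^1$ or can be omitted from $G$. It remains to deal with the supremum in $H$.

If $N(x)>(t+2)K$, then $\tilde\theta_m=1$ on a fixed neighborhood of $x$ for all large $m$. The tail of the supremum is convex there.

If $N(x)<(t+3)K$, then $\gamma=0$ near $x$. For $m_0$ large,
$$\sup_{m\ge m_0}z_m^*(x)-2<w(x)-1\le P(x).$$
By continuity, the terms with $m\ge m_0$ are dominated by $P$ near $x$, and can be omitted from $G$.

In both cases $G$ belongs to the class.

*Step 4: averaging.* Let $\Phi_K$ be the average of the $K$ functions $G$. It satisfies (a) by Step 3. The shells $\{tK\le N\le(t+4)K\}$ are at distance at least $6K$ from one another. So a ball of radius $K$ lies in the inner or the outer region for all values of $t$ but at most one. By Lemma 6, $\Phi_K$ is $(C/K)$-convex.

*Step 5: proof of (b).* Put $\rho_K=(10K+8)K$, and suppose that $u$ is a flat support on $B_{\rho_K}(0)$. Let $v\in Z$ satisfy
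$$(10K+5)K\le\|v\|\le(10K+6)K,\qquad\sup_m|z_m^*(v)|\le1.\tag{8}$$
Put $v'=v-4z_n$. Since $\|v'-v\|\le8\le K$, the point $v'$ lies in $B_{\rho_K}(0)$ and in all the outer regions. Moreover $P(v')=-1$.

For $m\le n$ we have $z_m^*(v')\le-3$. For $m>n$ we have $z_m^*(v')=z_m^*(v)\le1$. If $n$ is large, then also
$$N_{m-1}(v')\ge N_{m-1}(v)-8\ge(10K+2)K\qquad(m>n),$$
so that $\tilde\theta_{m-1}(v')=1$ for every $t$. By (7), $\Phi_K(v')=-1$. Consequently
$$u(v)\le u(v')+\tfrac8{16}\le-\tfrac12$$
for every $v$ satisfying (8).

For $v\in Z$ with $\|v\|<(10K+6)K$, define
$$h(v)=\chi(1+2u(v))\Big(1-b\big((\chi(2|z_m^*(v)|-1))_m\big)\Big).$$
This function is $C^1$, because $z_m^*\to0$ pointwise on $Z$. We have $h(0)=1$. If $\|v\|\ge(10K+5)K$, then either (8) holds and the first factor vanishes, or the second factor vanishes. Extended by zero, $h$ is a nonzero $C^1$ function on $Z$ with bounded support. This contradicts (F2). $\square$

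The uniform case needs a different construction, since the modulus of convexity must now be controlled.

**Proposition 8** *Suppose that $X$ is not superreflexive. For each integer $K\ge8$ there are $\rho_K>0$ and $C$-Lipschitz, $(C/K)$-convex functions $\Phi_{K,n}$ on $X$, $n\ge4K+7$, vanishing near $0$, such that:*

*(a) $\Phi_{K,n}$ is $Cr$-convex in every ball of radius $r$;*

*(b) given a modulus of continuity $\omega$, for all large $n$ the function $\Phi_{K,n}$ has no flat support on $B_{\rho_K}(0)$ whose derivative has modulus $\omega$.*

**Proof** *Step 1: a tree.* Put
$$d=K(K+1),\qquad R=(4K+7)d,\qquad\delta=R/n\le d,\qquad\ell=(K+1)n.$$
Take sequences as in (3) of length $2^{\ell+1}+1$, and let $z_0=0$. Identify the binary words of length $\ell$, called *leaves*, with $1,\dots,2^\ell$ in lexicographic order. The leaves extending a word $I$ form an interval $[l(I),r(I)]$. For a word $I$ and a leaf $\tau$, put
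$$a_I=z^*_{l(I)},\qquad m_I=z_{r(I)}-z_{l(I)-1},\qquad y_I^*=z^*_{2^\ell+l(I)}-z^*_{2^\ell+r(I)+1},\qquad\zeta_\tau=z_{2^\ell+\tau}.$$
By (3), both $z_\tau^*(m_I)$ and $y_I^*(\zeta_\tau)$ equal $1$ if $I$ is a prefix of $\tau$, and $0$ otherwise. Also $y_I^*(m_J)=0$ for all words $I,J$.

Let $\tau|k$ be the prefix of $\tau$ of length $k$. Put $h_I=m_{I1}-m_{I0}$, so that $\|h_I\|\le8$, and
$$v_\tau=\delta\sum_{k=1}^\ell(2\tau_k-1)\,h_{\tau|(k-1)}.$$
Then $z_\tau^*(v_\tau)=\ell\delta$. If a leaf $\tau'$ has exactly $k<\ell$ initial digits in common with $\tau$, then $z_{\tau'}^*(v_\tau)=(k-1)\delta$.

Let $\mathcal L_j$ be the set of words of length $jn$, for $1\le j\le K+1$. For $I\in\mathcal L_j$ and $i\le j$, let $I_i$ be the prefix of $I$ in $\mathcal L_i$. Define
$$\theta_I=\prod_{i=1}^j\chi\Big(\frac{a_{I_i}-(i-1)R}{d}-4j\Big)\qquad(I\in\mathcal L_j).$$
These functions vanish near $0$ and satisfy $\|\theta_I'\|\le2/K$ and $\|\theta_I''\|\le C$. The term $-4j$ ensures that
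$$I\in\mathcal L_j,\ \ \theta_I(x)>0\quad\Longrightarrow\quad\theta_{I_i}=1\text{ on }B_{3d}(x)\text{ for all }i<j.\tag{9}$$

*Step 2: the shells.* For $1\le j\le K$, put
$$\nu_j=\sum_{I\in\mathcal L_j}\chi(-y_I^*-1)\,\theta_I,\qquad H_j=\max_{J\in\mathcal L_{j+1}}\big(y^*_{J_j}-1+3\theta_J\big),$$
$$P_j=\max\Big\{-1,\ \max_{E\subseteq\mathcal L_j,\ |E|\le5}\Big(-4-\sum_{I\in E}y_I^*\Big)\Big\},\qquad G_j=\max\{-\nu_j,H_j,P_j\}.$$
Where $P_j>0$, the term $-\nu_j$ can be omitted. Where $P_j<1$, at most four of the $y_I^*$, $I\in\mathcal L_j$, are $\le-1$, so locally at most four terms of $\nu_j$ are nonzero.

Thus $G_j$ is locally a maximum of $C$-Lipschitz convex functions and of smooth functions whose first two derivatives are bounded by $C$. Hence $G_j$ is $C$-Lipschitz, and $t\mapsto G_j(x+te)+Ct^2$ is convex for all $x\in X$ and $e\in S_X$. Also $G_j=0$ on $B_{1/4}(0)$.

Since $P_j\ge-1$, the function $G_j$ is within distance $3$ of the convex function
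$$\Psi_j=\max\{0,\ \max_{I\in\mathcal L_j}y_I^*-1,\ P_j\}.$$
By (9), $G_j=\Psi_j$ wherever all $\theta_I$ with $I\in\mathcal L_j$ vanish.

Suppose next that $\theta_J(x)=1$ for some $J\in\mathcal L_{j+1}$. Then $\theta_{J_j}(x)=1$. Either $y^*_{J_j}(x)\le-2$ and $\nu_j(x)\ge1$, or $y^*_{J_j}(x)>-2$ and $H_j(x)>0$. In both cases
$$G_j(x)=\max\{H_j(x),P_j(x)\}.\tag{10}$$
The function $\max\{H_j,P_j\}$ is $(12/K)$-convex.

Given a ball of radius $K$, let $k$ be the largest index for which some $\theta_I$, $I\in\mathcal L_k$, is not identically zero on it, with $k=0$ if there is none. On this ball, $G_j=\Psi_j$ for $j>k$, and (10) holds for $j\le k-2$ by (9). So Lemma 6 applies to $\Phi_{K,n}=\frac1K\sum_jG_j$. Property (a) is clear.

*Step 3: proof of (b).* Let $\tau$ be any leaf, and put $v'=v_\tau-3\zeta_\tau$. Note that $\|v'-v_\tau\|\le6\le d$.

If $I\in\mathcal L_i$ is a prefix of $\tau$, then
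$$a_I(v')-(i-1)R\ge R-2d=(4K+5)d.$$
Hence $\theta_I(v')=1$ for all such $I$, and (10) holds at $v'$ for every $j$. If $J\in\mathcal L_{j+1}$ and $J_j$ is not a prefix of $\tau$, then $a_J(v')\le jR+d$, so $\theta_J(v')=0$. Finally, $y_I^*(v')$ equals $-3$ for prefixes $I$ of $\tau$, and $0$ for other words. Therefore $H_j(v')=P_j(v')=-1$, and $\Phi_{K,n}(v')=-1$.

Put $\rho_K=8(K+1)R+7$, and let $u$ be a flat support on $B_{\rho_K}(0)$. For every leaf $\tau$ we obtain
$$u(v_\tau)\le-1+\tfrac6{16}.$$

On the other hand, suppose that $u'$ has modulus $\omega$. We choose the digits of $\tau$ one at a time, in the manner of Kurzweil [14]. Take $\tau_k$ so that $u'$, evaluated at the sum of the first $k-1$ terms of $v_\tau$, is nonnegative on the $k$-th term. Each step then decreases $u$ by at most $8\delta\,\omega(8\delta)$, so
$$u(v_\tau)\ge-8(K+1)R\,\omega(8R/n).$$
The two estimates are incompatible when $n$ is large. $\square$

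The last lemma places rescaled copies of many functions inside a single one.

**Lemma 9** *Let $(y_i,y_i^*)_{i\in I}$ be a biorthogonal system with $\|y_i\|\le1$ and $\|y_i^*\|\le A$. Let $\Phi_i$ be $L$-Lipschitz functions on $X$ with $\Phi_i(0)=0$, and let $0<t_i\le1$ and $\rho_i>0$. Put*
$$x_i=t_iy_i,\qquad r_i=\frac{t_i}{(1+8A)\rho_i},\qquad\ell_i=8Ly_i^*-4Lt_i,\qquad f_i(x)=r_i\Phi_i\Big(\frac{x-x_i}{r_i}\Big)+\ell_i(x).$$
*Then $f=\sup_if_i$ is Lipschitz on $X$, and $f=f_i$ on the ball $B_i=B_{r_i\rho_i}(x_i)\subseteq B_{2t_i}(0)$.*

**Proof** Every $f_i$ is $L(1+8A)$-Lipschitz and $f_i(0)\le0$, so $f$ is finite and Lipschitz. We have $f_i(x_i)=4Lt_i$, while for $j\ne i$,
$$f_j(x_i)\le L(t_i+t_j)-4Lt_j\le Lt_i.$$
On $B_i$, the difference $f_i-f_j$ is therefore at least $3Lt_i-2L(1+8A)r_i\rho_i=Lt_i>0$. $\square$

## 5 Main results

A biorthogonal system $(e_\alpha,e_\alpha^*)$ is *fundamental* if the span of the $e_\alpha$ is dense. Every weakly compactly generated space has one, and so in particular does every separable or reflexive space [9].

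**THEOREM A** *(i) Let $X$ be separable. For a locally Lipschitz function $f$ on $U$, the following are equivalent: $f$ is subsmooth; $f$ is lower-$C^1$; $f$ is $C^1_G$-composite. Every maximal cyclically submonotone operator with nonempty values on $U$ is locally the pull-back, by a $C^1_G$ map, of a maximal cyclically monotone operator.*

*(ii) Let $X$ be nonseparable, with a fundamental biorthogonal system. Then there is a Lipschitz subsmooth function on $X$ which is neither lower-$C^1$ nor $C^1_G$-composite on any neighborhood of $0$.*

**THEOREM B** *(i) Let $X^*$ be separable or $X$ be superreflexive. A locally Lipschitz function on $U$ is approximately convex if, and only if, it is $C^1$-composite. A cusco on $U$ is s-submonotone if, and only if, it is locally the pull-back, by a $C^1$ map, of an everywhere defined maximal monotone operator.*

*(ii) If $X$ is not an Asplund space, there is a Lipschitz approximately convex function on $X$ which is not $C^1$-composite on any neighborhood of $0$.*

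*In particular, for separable $X$, all approximately convex functions on $X$ are $C^1$-composite if, and only if, $X^*$ is separable.*

**THEOREM C** *A Banach space $X$ is superreflexive if, and only if, every locally semiconvex function on $X$ is $C^1_u$-composite.*

**Proof of Theorem A** (i) The equivalences follow from Propositions 1 and 2 and Theorem 5(i). By [4, Theorem C], an operator as in the statement equals $\partial f$ for a subsmooth $f$. Locally $\partial f=F^*\partial g$, and $\partial g$ is maximal cyclically monotone [18].

(ii) *Step 1: a function of two variables.* Let $\mu(0)=\mu'(0)=0$ and $\mu''=|\tanh''|$, and put
$$\phi(s,t)=\mu(s)+\mu(t)+\tanh s\,\tanh t.$$
This function is Lipschitz and of class $C^2$, with $\phi_{ss}\ge0$ and $\phi_{tt}\ge0$. Its second derivative in a direction $(p,q)$ is thus at least $-2|pq|\tanh's\,\tanh't$.

Since $0<\tanh'\le1$ and $\int\tanh'=2$, the restriction of $\phi$ to any line with velocity $(p,q)$ is $4\min\{|p|,|q|\}$-convex. Also $\phi(s,-s)=-s^2+O(|s|^3)$, and this is an even function of $s$. Fix $s_0\in(0,1)$ with $\phi(s_0,-s_0)<0$.

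*Step 2: the counterexample.* Normalize a fundamental system so that $\|e_\alpha^*\|=1$. Approximation by finite linear combinations shows that $\{\alpha:|e_\alpha^*(x)|\ge\varepsilon\}$ is finite for all $x\in X$ and $\varepsilon>0$. The system is uncountable, so it has a subsystem indexed by $\omega_1$ with $\|e_\alpha\|\le A$ for some $A$.

For each $\beta<\omega_1$, choose an injection $c_\beta$ of $\{\alpha:\alpha<\beta\}$ into the positive integers. (A device of this kind also shows that the finite topology in uncountable dimension is not a vector topology; see [1].) For a pair $i=(\alpha,\beta)$ with $\alpha<\beta<\omega_1$, put
$$\Phi_i(x)=\phi(e_\alpha^*(x),e_\beta^*(x)),\qquad t_i=1/c_\beta(\alpha),\qquad\rho_i=2A.$$
There are $\aleph_1$ pairs, so we can reindex the system $(e_\alpha/A,Ae_\alpha^*)$ by them. Let $f$ be the function given by Lemma 9.

*Step 3: $f$ is subsmooth.* Fix $e\in S_X$ and $\varepsilon>0$, and let $E$ be the finite set $\{\alpha:|e_\alpha^*(e)|\ge\varepsilon\}$. Let $e'\in S_X$ with $\|e'-e\|<\varepsilon$.

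If $\alpha\notin E$ or $\beta\notin E$, then by Step 1, $f_{(\alpha,\beta)}$ is $8\varepsilon$-convex along $e'$ on all of $X$. The remaining functions $f_i$ are finitely many, and their second derivatives are bounded. They are therefore $8\varepsilon$-convex in every ball of some fixed radius. In those balls $f$ is $8\varepsilon$-convex along $e'$, and Lemma 3 shows that $f$ is subsmooth.

*Step 4: $f$ is not composite.* Suppose that $f=g\circ F$ near $0$, with $F$ of class $C^1_G$, and take the supports (2). Fix $\eta>0$. For each $\alpha$ there is an integer $k(\alpha)$ such that (2) holds on $B_{1/k(\alpha)}(0)$ and
$$\|F'(y)e_\alpha-F'(0)e_\alpha\|\le\eta\qquad\text{for }\|y\|<1/k(\alpha).$$
Uncountably many $\alpha$ share the same value $k$. One of them, $\beta$, has infinitely many predecessors among them. Since $c_\beta$ is injective, there is such a predecessor $\alpha$ for which $i=(\alpha,\beta)$ satisfies $2t_i<1/k$.

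Put $v=s_0r_i(e_\alpha-e_\beta)$. Then $x_i\pm v\in B_i\subseteq B_{1/k}(0)$. Writing $u=u_{x_i}$, we get
$$\begin{aligned}2r_i\phi(s_0,-s_0)&=f(x_i+v)+f(x_i-v)-2f(x_i)\\&\ge\int_0^1\langle u'(x_i+tv)-u'(x_i-tv),v\rangle\,dt\ \ge\ -4\Lambda\eta s_0r_i.\end{aligned}$$
For small $\eta$ this contradicts $\phi(s_0,-s_0)<0$. By Proposition 2, $f$ is not lower-$C^1$ near $0$ either. $\square$

**Proof of Theorem B** Part (i) follows from Proposition 1, (F4) and Theorem 5(ii).

For (ii), note that $X$ is infinite dimensional, so it has a bounded biorthogonal sequence. Apply Lemma 9 to the functions $\Phi_K$ and radii $\rho_K$ of Proposition 7, with $t_K=1/K$.

Given $\varepsilon>0$, all but finitely many $f_K$ are $\varepsilon$-convex on $X$. The others are $\varepsilon$-convex in a common ball around any given point. So $f$ is approximately convex, by Lemma 3.

Suppose that $f=g\circ F$ near $0$, with $F$ of class $C^1$. For $K$ large, (2) holds on $B_{2/K}(0)$, and $\Lambda\|F'(y)-F'(y')\|\le1/16$ for all $y,y'$ in this ball. Define
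$$u(v)=\frac{(u_{x_K}-\ell_K)(x_K+r_Kv)}{r_K}\qquad(\|v\|<\rho_K).\tag{11}$$
Then $u(0)=0$ and $u\le\Phi_K$. Since $\Phi_K$ vanishes near $0$, we have $u'(0)=0$, and hence $\|u'\|\le1/16$. So $u$ is a flat support, contrary to Proposition 7(b).

The final assertion follows because a separable space is Asplund exactly when its dual is separable. $\square$

**Proof of Theorem C** If $X$ is superreflexive, apply Theorem 5(iii).

Otherwise, apply Lemma 9 to the functions $\Phi_{K,n}$ of Proposition 8, with $t_{K,n}=1/K$ and $\rho_{K,n}=\rho_K$. The scale $r_K:=r_{K,n}$ does not depend on $n$.

Given $\varepsilon>0$, choose $K_0$ so that all $f_{K,n}$ with $K\ge K_0$ are $\varepsilon$-convex on $X$. Those with $K<K_0$ are $(Cr/r_K)$-convex in every ball of radius $r$. Thus $f$ is $\varepsilon$-convex in all balls of some fixed radius. By Lemma 3, $f$ is locally semiconvex.

Suppose that $f=g\circ F$ near $0$, where $F'$ has modulus of continuity $\omega$. Fix $K$ large, as in the preceding proof. For every $n$, formula (11) at the point $x_{K,n}$ gives a flat support of $\Phi_{K,n}$ on $B_{\rho_K}(0)$. Its derivative has modulus $s\mapsto\Lambda\omega(r_Ks)$, which is independent of $n$. This contradicts Proposition 8(b). $\square$

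## 6 Examples

The table shows which representations hold for all functions of the given class in some classical spaces. Here $\Gamma$ is uncountable.

| Space | subsmooth $=$ $C^1_G$-composite | approximately convex $=$ $C^1$-composite | locally semiconvex $=$ $C^1_u$-composite |
|---|---|---|---|
| $\ell_p$, $L_p[0,1]$, $1<p<\infty$ | yes | yes | yes |
| $c_0$, $(\sum_n\ell_1^n)_{\ell_2}$ | yes | yes | no |
| $\ell_1$, $L_1[0,1]$, $C[0,1]$ | yes | no | no |
| $\ell_2(\Gamma)$ | no | yes | yes |
| $\ell_1(\Gamma)$ | no | no | no |

**Remarks**

1. The integration theorem of [4] holds in every Banach space. By Theorem A, the compositions with strictly Gâteaux differentiable maps considered at the end of that paper account locally for all its primitives in separable spaces. In a nonseparable Hilbert space, those with a convex outer function do not.

2. Theorem B gives a characterization valid for arbitrary spaces: $X$ is Asplund if, and only if, on every closed separable subspace of $X$ all approximately convex functions are $C^1$-composite.

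3. Two cases remain open. We do not know whether the conclusion of Theorem B(i) holds in every nonseparable Asplund space; the proof applies whenever $X$ has an equi-$C^1$ family $(\beta_x)$ as in Proposition 4. Nor do we know whether Theorem A(ii) remains true without a fundamental biorthogonal system.
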